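\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\top}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{A Max-Flow Min-Cut Theorem for Random Networks with Bounded Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider an undirected network on $n$ nodes whose links have random capacities in $[0,1]$ and whose cuts all have expected capacity at least $c$. Suppose that $c$ is at least a large constant times $\ln n$ and that the capacities are $k$-wise independent, with $k$ of order $\ln n$. We prove that, with high probability, the maximum flow between every two nodes is within a factor $1\pm O(\sqrt{\ln n/c})$ of the smallest expected cut between them. This is the accuracy that Karger obtained under full independence. When $c$ is at least a large constant times $\ln^3 n$, it suffices to have $k$-wise independence inside each source-terminal cut, which strengthens a theorem of Costa and Barros. The accuracy, and the degree of independence needed to attain it, are optimal up to constant factors.
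\end{abstract}

\section{Introduction}
\label{sec:intro}

The largest flow that a network can carry between two nodes equals the capacity of the smallest cut between them~\cite{FF}. When the links are random, it is tempting to predict this value by replacing every capacity with its mean. How much independence among the links is needed for the prediction to be right?

Costa and Barros~\cite{CB}, extending~\cite{RSW}, observed that the links need only be independent within each source-terminal cut. They called this property {\it independence-in-cut}. When every link counted in a cut is present with probability at least $\lambda$, their theorem bounds the relative error of the prediction by $O(\sqrt{\ln n/(\lambda^2n)})$. Karger's sampling theorem~\cite{Karger} gives the better bound $O(\sqrt{\ln n/c})$ for an arbitrary topology, where $c$ is the smallest expected capacity of any cut. Its proof also uses independence only one cut at a time. Extensions to unequal capacities appear in~\cite{BK,FHHP}.

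These arguments take a union bound over exponentially many cuts, and so they need exponentially small tail probabilities. Such tails are unavailable if we know only that any $k$ links are independent. This is the situation when a topology is generated by a hash function or from a short shared seed. Our contributions for this setting are as follows.
\begin{itemize}
\item {\it A Max-Flow Min-Cut Theorem under Bounded Independence:} For undirected networks with capacities in $[0,1]$ and $c$ at least a large multiple of $\ln n$, we show that $O(\ln n)$-wise independence gives relative error $O(\sqrt{\ln n/c})$ for all pairs of nodes at once. For smaller $k$, our bound grows by a factor $n^{O(1/k)}$ and holds as long as it is at most $1$.
\item {\it Bounded Independence-in-Cut:} If $c$ is at least a large multiple of $\ln^3n$, the same accuracy holds when $O(\ln n)$-wise independence is assumed only within each source-terminal cut. In that case every individual cut is also preserved, with an error bound larger by a factor $\ln n$.
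\item {\it Lower Bounds:} On chains of cliques, $k$-wise independent links can cause a relative error of order $\min\{1,n^{1/(8k)}\sqrt{\ln n/c}\}$. Hence the accuracy cannot be improved, and attaining it requires $k=\Omega(\ln n)$.
\end{itemize}

Random graphs with $k$-wise independent edges were studied by Alon and Nussboim~\cite{AN} when the underlying graph is complete. Doron, Murtagh, Vadhan and Zuckerman~\cite{DMVZ} treat general graphs and preserve all cuts, but they need the random links to have small effective resistance. A large value of $c$ does not ensure this: a link joining the ends of a long chain of cliques has resistance of order one. The sampling schemes in~\cite{GKP,Aamand} use bounded independence together with full independence between different nodes or rounds. Closest to our work, Putterman, Vadhan and Zaripov~\cite{PVZ} show that a graph with $m$ edges and minimum cut at least a large multiple of $\log m$ stays {\it connected} under $O(\log m)$-wise independent sampling at rate $1/2$. To our knowledge, no earlier result determines the maximum flows of a general network up to a factor $1+o(1)$ from logarithmic independence and a bound on $c$ alone.

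Our proof counts no cuts. We take a maximum flow of the mean network and rescale it on each link to fit the realized capacity. This violates flow conservation, and we repair the violation with a fixed linear routing. The repair must itself be rescaled and repaired, and so on. The successive repairs are polynomials of low degree in the capacities, so bounded independence controls their moments. The main work is to find a routing for which they decay geometrically.

Section~\ref{sec:main} states and proves the main theorem. Section~\ref{sec:chain} gives the lower bounds, Section~\ref{sec:swn} applies the theorem to small-world networks, and Section~\ref{sec:conc} concludes.

\section{Main Result}
\label{sec:main}

Let $G=(V,E)$ be a connected simple undirected graph with $n\ge3$ nodes. Each link $e\in E$ has a random capacity $X_e\in[0,1]$ with mean $w_e>0$. A link that is either present or absent corresponds to $X_e\in\{0,1\}$. For $S\subseteq V$, let $\delta(S)$ be the set of links with exactly one end in $S$, and put
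\[
X(S)=\sum_{e\in\delta(S)}X_e,\qquad w(S)=\sum_{e\in\delta(S)}w_e .
\]

\begin{definition}
A {\it $u$-$v$-cut} is a set $S$ with $u\in S$ and $v\notin S$. The minima of $X(S)$ and of $w(S)$ over all $u$-$v$-cuts are denoted by $C_{u;v}$ and $c_{u;v}$, and $c=\min_{u\ne v}c_{u;v}$. For a source $s$ and a set $T$ of terminals, the {\it $s$-$T$-capacity} is $C_{s;T}=\min_{t\in T}C_{s;t}$, and $c_{\min}=\min_{t\in T}c_{s;t}$.
\end{definition}

\begin{definition}
\label{def:incut}
Random variables are {\it $k$-wise independent} if any $k$ or fewer of them are mutually independent. The network has the {\it $k$-wise independence-in-cut} property if there are nodes $s\neq t$ such that, for each $s$-$t$-cut $S$, the variables $X_e$ with $e\in\delta(S)$ are $k$-wise independent.
\end{definition}

This property follows from $k$-wise independence of all the links. It also follows, for every $k$, from independence-in-cut.

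\begin{theorem}
\label{th:main}
There is an absolute constant $A$ for which the following holds. Let $d\ge1$, let $k\ge4$ be even, and put
\[
\epsilon=A\,n^{18d/k}\sqrt{\frac{d\ln n}{c}} .
\]
Assume that either
\begin{itemize}
\item[(a)] the capacities are $k$-wise independent and $\epsilon\le1$, or
\item[(b)] the network has the $k$-wise independence-in-cut property and $\epsilon\le1/\ln n$.
\end{itemize}
Then, with probability at least $1-n^{-2d}$,
\[
(1-\epsilon)c_{u;v}\le C_{u;v}\le(1+\epsilon)c_{u;v}\qquad\text{for all }u\ne v .
\]
In particular, $(1-\epsilon)c_{\min}\le C_{s;T}\le(1+\epsilon)c_{\min}$ for every source and every set of terminals. In case (b), on the same event, $|X(S)-w(S)|\le\frac12\epsilon\ln n\cdot w(S)$ for all $S\subseteq V$.
\end{theorem}

For $k\ge d\ln n$, the factor $n^{18d/k}$ is bounded by an absolute constant.

\begin{remark}
The cuts in~\cite{CB} involve a source, one terminal and $N$ relays, and they omit the direct source-terminal link. The proof there uses that each remaining pair is linked with probability at least $\lambda$. Such a network has $c\ge\lambda N$. For fixed $d$, case (b) therefore gives error $O(\sqrt{\ln N/(\lambda N)})$ whenever $\lambda$ is at least a large multiple of $(\ln^3N)/N$. For large $N$ this includes the whole range $\lambda>\sqrt{d\ln N/N}$ of~\cite{CB}. Up to a constant, the error is $\sqrt\lambda$ times the error there, and only $O(\ln N)$ links of a cut need to be independent at a time.
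\end{remark}

The proof rests on six lemmas. Orient the links arbitrarily, and for $e=(u,v)$ put $b_e=\one_u-\one_v$. Let $B$ be the matrix with rows $b_e\tp$, so that a flow $\phi\in\mathbb R^E$ has net outflows $B\tp\phi$. Let $W=\diag(w)$. Given conductances $\sigma_e>0$, write $L=\sum_e\sigma_eb_eb_e\tp$ for the Laplacian, $L^+$ for its pseudoinverse, and $R_e=b_e\tp L^+b_e$ for the effective resistance of $e$.

The first lemma is a weighted form of an inequality from Cinkir's work on the tau constant~\cite{Cinkir}. The forest identity in its proof is also known~\cite{Richman}. We derive both for completeness.

\begin{lemma}
\label{le:res}
For all positive conductances, $\sum_ew_eR_e\le\frac4c\sum_ew_e^2/\sigma_e$.
\end{lemma}

\begin{IEEEproof}
Give a spanning forest $F$ the weight $\nu(F)=Z^{-1}\prod_{e\in F}\sigma_e$, where $Z$ is chosen so that the spanning trees have total weight $1$. Let $F$ range over the spanning forests with two components, and let $y$ be their total weight. Fix a node $o$, and let $U_F$ be the component not containing $o$. Kirchhoff's formula says that $R_e=\nu\{F:e\in\delta(U_F)\}$. Hence
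\begin{equation}
\label{eq:cy}
\sum_ew_eR_e=\sum_F\nu(F)\,w(U_F)\ge cy .
\end{equation}

Delete row and column $o$ from $L$, invert, and pad the result with zeros to obtain a matrix $\Gamma$. Put $g_u=\Gamma_{uu}$. By Jacobi's determinant identity and the all-minors matrix-tree theorem~\cite{Chaiken}, the principal minor of $\Gamma$ on a set $I\not\ni o$ is the weight of the spanning forests in which every component contains exactly one node of $I\cup\{o\}$. Thus, for a link $e$ with ends $u,v$,
\[
g_u=\nu\{F:u\in U_F\},\qquad \sigma_e(g_ug_v-\Gamma_{uv}^2)=\nu\{F:e\in F,\ u,v\in U_F\}.
\]
Both identities are trivially true when $u=o$. A tree has one more node than it has links, so
\[
y=\sum_ug_u-\sum_{e=(u,v)}\sigma_e(g_ug_v-\Gamma_{uv}^2).
\]
Since $\Gamma_{uv}=(g_u+g_v-R_e)/2$, we have
\[
g_ug_v-\Gamma_{uv}^2=-\tfrac14(g_u-g_v)^2+\tfrac12R_e(g_u+g_v)-\tfrac14R_e^2 .
\]
For $u\ne o$, the equation $(L\Gamma)_{uu}=1$ reads $1=\frac12\sum\sigma_e(g_u-g_v+R_e)$, the sum being over the links $e=\{u,v\}$ at $u$. Multiplying by $g_u$ and summing over $u$ gives
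\[
\sum_ug_u=\tfrac12\sum_{e=(u,v)}\sigma_e\big[(g_u-g_v)^2+R_e(g_u+g_v)\big].
\]
The last three displays yield
\[
y=\sum_{e=(u,v)}\sigma_e\big[\tfrac34(g_u-g_v)^2+\tfrac14R_e^2\big]\ge\tfrac14\sum_e\sigma_eR_e^2 .
\]
By Cauchy--Schwarz, $(\sum_ew_eR_e)^2\le4y\sum_ew_e^2/\sigma_e$. Now bound $y$ by \eqref{eq:cy}.
\end{IEEEproof}

The second lemma is the localization theorem of Gurel-Gurevich, Nachmias and Sachdeva~\cite{GNS}, which sharpens~\cite{SRS}. We include their heat-kernel argument in our notation.

\begin{lemma}
\label{le:loc}
For all positive conductances, $\sum_{e,f}w_ew_f|b_e\tp L^+b_f|\le2\ln n\sum_ew_e^2/\sigma_e$.
\end{lemma}

\begin{IEEEproof}
Put $\mu_v=\sum_{e\ni v}w_e^2/\sigma_e$, $\bar\mu=\sum_v\mu_v$ and $M=\diag(\mu)$. The matrix $H_\tau=\exp(-\tau M^{-1}L)M^{-1}$ is symmetric and has positive entries for $\tau>0$. It satisfies $H_{2\tau}=H_\tau MH_\tau$ and $b_e\tp L^+b_f=\int_0^\infty b_e\tp H_\tau b_f\,\mathrm d\tau$. If $h_{v,\tau}$ denotes column $v$ of $H_\tau$, the sum to be bounded is therefore at most
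\begin{equation}
\label{eq:heat}
2\sum_v\mu_v\int_0^\infty\Big(\sum_ew_e|b_e\tp h_{v,\tau}|\Big)^2\mathrm d\tau .
\end{equation}
Write $h=h_{v,\tau}$, and note that $\sum_u\mu_uh(u)=1$. For $a,b>0$ we have $(a-b)^2\le\frac{a+b}2(a-b)(\ln a-\ln b)$. Together with Cauchy--Schwarz, this gives
\[
\Big(\sum_ew_e|b_e\tp h|\Big)^2\le\frac12\,h\tp L\ln h=-\frac12\frac{\mathrm d}{\mathrm d\tau}\sum_u\mu_uh(u)\ln h(u).
\]
The last sum goes from $\ln(1/\mu_v)$ at $\tau=0$ to $\ln(1/\bar\mu)$ as $\tau\to\infty$. So \eqref{eq:heat} is at most $\sum_v\mu_v\ln(\bar\mu/\mu_v)\le\bar\mu\ln n$. Finally, $\bar\mu=2\sum_ew_e^2/\sigma_e$.
\end{IEEEproof}

From now on we use the parameters
\[
\ell=8d\ln n,\qquad\kappa=16/c,\qquad\eta=4\sqrt{\kappa\ell}=16\sqrt{\ell/c}.
\]
Call a matrix $K\in\mathbb R^{E\times E}$ {\it flat} if every row $e$ satisfies
\begin{equation}
\label{eq:flat}
\max_f|K_{ef}|\le\kappa,\qquad\sum_fw_fK_{ef}^2\le\kappa,\qquad\sum_fw_f|K_{ef}|\le\ell .
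\end{equation}
The next lemma supplies the routing: column $f$ of $WK$ is a unit flow between the ends of $f$. The idea of mixing electrical flows and using localization to obtain a bound of the third kind in \eqref{eq:flat} comes from~\cite{GHRSS}. Reweighting a well-connected graph so that every $\sigma_eR_e$ is small is used in~\cite{PVZ}. We need all three bounds for one routing.

\begin{lemma}
\label{le:route}
There is a flat matrix $K$ with $B\tp WK=B\tp$.
\end{lemma}

\begin{IEEEproof}
Let $\mathcal K$ be the compact convex set of matrices $K$ with $B\tp WK=B\tp$ and all $|K_{ef}|\le8/c$. Consider the convex functions
\[
\Psi_e(K)=\frac c8\sum_fw_fK_{ef}^2+\frac1{4\ln n}\sum_fw_f|K_{ef}| .
\]
Any $K\in\mathcal K$ with $\max_e\Psi_e(K)\le2$ is flat. By the minimax theorem and continuity, it suffices to find, for each strictly positive probability vector $\pi$ on $E$, some $K\in\mathcal K$ with $\sum_e\pi_e\Psi_e(K)\le2$.

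For a positive vector $\rho$, let $R_e(\rho)$ be the effective resistance under the conductances $\sigma_e=w_e^2/\rho_e$. Define
\[
\rho^{(0)}=\pi,\qquad\rho^{(j+1)}_e=\pi_e+\frac c8\,w_eR_e(\rho^{(j)}).
\]
By Rayleigh's monotonicity law, the sequence increases in every coordinate. Lemma~\ref{le:res} gives $\sum_e\rho^{(j+1)}_e\le1+\frac12\sum_e\rho_e^{(j)}$. The sequence thus has a limit $\rho$, which satisfies
\[
\rho_e=\pi_e+\frac c8\,w_eR_e(\rho),\qquad\sum_e\rho_e\le2 .
\]
With the conductances given by this $\rho$, put $K_{ef}=(w_e/\rho_e)\,b_e\tp L^+b_f$. Then $B\tp WK=LL^+B\tp=B\tp$. The potential $L^+b_e$ attains its maximum and minimum at the ends of $e$, so $|b_e\tp L^+b_f|\le R_e$. Hence $|K_{ef}|\le w_eR_e/\rho_e\le8/c$, and $K\in\mathcal K$.

Next, $\sum_e\rho_eK_{ef}^2=\sum_e\sigma_e(b_e\tp L^+b_f)^2=R_f$. Lemmas~\ref{le:res} and~\ref{le:loc} now give
\[
\sum_{e,f}\rho_ew_fK_{ef}^2=\sum_fw_fR_f\le\frac8c,\qquad
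\sum_{e,f}\rho_ew_f|K_{ef}|=\sum_{e,f}w_ew_f|b_e\tp L^+b_f|\le4\ln n .
\]
Since $\pi\le\rho$, we obtain $\sum_e\pi_e\Psi_e(K)\le2$.
\end{IEEEproof}

We turn to the size of the successive repairs. Call a random vector $\xi\in\mathbb R^E$ {\it admissible} if its coordinates are $k$-wise independent and satisfy $\Ex\xi_e=0$, $|\xi_e|\le1$ and $\Ex\xi_e^2\le w_e$. Put $x_e=X_e-w_e$. In case (a), the vector $x$ is admissible.

\begin{lemma}
\label{le:mom}
Suppose that $k\le\ell$ and $\eta\le1$. Let $K$ be flat, let $\xi$ be admissible, and let $z\in[-1,1]^E$ be fixed. For every $i\ge1$, every even $p\ge2$ with $ip\le k$, and every link $e$,
\[
\Ex\Big[\big((K\diag(\xi))^iz\big)_e^{\,p}\Big]\le\eta^{ip}.
\]
\end{lemma}

\begin{IEEEproof}
The coordinate in question equals
\[
\sum_{f_1,\dots,f_i}K_{ef_1}K_{f_1f_2}\cdots K_{f_{i-1}f_i}\,\xi_{f_1}\cdots\xi_{f_i}\,z_{f_i}.
\]
Put $m=ip$. The $p$-th power is a sum over sequences $(f_1,\dots,f_m)$, each made of $p$ consecutive runs of length $i$. Group the sequences by the partition $P$ of the positions $\{1,\dots,m\}$ into blocks carrying equal links. Because $m\le k$, a term has mean zero if some block is a singleton. We may therefore assume that $P$ has no singletons, so that it has $q\le m/2$ blocks. A block of size $r\ge2$ carrying the link $f$ contributes a factor $|\Ex\xi_f^r|\le w_f$.

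Form a directed multigraph whose vertices are the blocks and an extra root $o$, with one arc for each position $j$. The head of this arc is the block of $j$. Its tail is $o$ if $j$ begins a run, and is the block of $j-1$ otherwise. Every block is reachable from $o$. The contribution of $P$ has absolute value at most
\[
\Sigma_P=\sum_{f:P\to E}\ \prod_{\alpha\in P}w_{f(\alpha)}\prod_{\text{arcs }(\alpha,\beta)}|K_{f(\alpha)f(\beta)}|,\qquad\text{where }f(o)=e .
\]
Call an arc a {\it bridge} if it is the only arc entering some set of blocks. Let $h$ be the number of bridges.

We first bound $\Sigma_P$. If every bridge is duplicated, each nonempty set of blocks is entered by at least two arcs. By Edmonds' theorem~\cite{Edmonds}, this condition guarantees two arc-disjoint spanning arborescences rooted at $o$. Every spanning arborescence of the original multigraph contains every bridge. So the original multigraph has spanning arborescences $\mathcal A_1,\mathcal A_2$ whose common arcs are exactly the bridges. Their union has $2q-h$ arcs. Bound the factor of each other arc by $\kappa$ and apply Cauchy--Schwarz. Omitting the indices of $K$, we get
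\[
\Sigma_P\le\kappa^{m-2q+h}\prod_{a=1}^2\Bigg(\sum_{f:P\to E}\ \prod_{\alpha\in P}w_{f(\alpha)}\prod_{\text{bridges}}|K|\prod_{\text{other arcs of }\mathcal A_a}K^2\Bigg)^{1/2}.
\]
Evaluate each inner sum from the leaves of $\mathcal A_a$ towards the root. By \eqref{eq:flat}, a bridge costs at most $\ell$ and any other arc at most $\kappa$. Hence
\begin{equation}
\label{eq:sigma}
\Sigma_P\le\kappa^{m-2q+h}\cdot\ell^h\kappa^{q-h}=\kappa^{m-q}\ell^h .
\end{equation}

We next show that partitions with many bridges are rare enough to pay for the factor $\ell^h$. Suppose that the arc of position $j$ is the only one entering the set $U$ of blocks. If a position $j'\ne j$ lies in a block of $U$, then so does $j'-1$. The positions covered by $U$ thus form an interval beginning at $j$. In particular, $j$ is the first position of its block. Let $j^*$ be the second position of that block.

The pairs $(j,j^*)$ of different bridges are disjoint, and they do not cross. Indeed, if $j_1<j_2<j_1^*<j_2^*$, the interval beginning at $j_2$ would contain $j_1^*$. Being a union of blocks, it would then contain $j_1$, which is impossible.

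Encode $P$ by a word of length $m$ in four letters. For each bridge, write an opening bracket at $j$ and a closing bracket at $j^*$. Use a third letter for the first positions of the other blocks, and a fourth for the remaining $m-q-h$ positions. The word determines $q$ and $h$. It also determines the pairs $(j,j^*)$, because they do not cross. To recover $P$, it remains to name, for each position with the fourth letter, an earlier position in the same block. So at most $m^{m-q-h}\le\ell^{m-q-h}$ partitions have a given word.

By \eqref{eq:sigma} and $\kappa\ell\le1$, these partitions together contribute at most $(\kappa\ell)^{m-q}\le(\kappa\ell)^{m/2}$. Summing over the $4^m$ words gives $\eta^m$.
\end{IEEEproof}

The last two lemmas deal with independence-in-cut. For a real random variable $Y$, write $\|Y\|_k=(\Ex|Y|^k)^{1/k}$.

\begin{lemma}
\label{le:avg}
If the network has the $k$-wise independence-in-cut property, then every seminorm $\mathcal N$ on $\mathbb R^E$ satisfies $\|\mathcal N(x)\|_k\le2\sup_\xi\|\mathcal N(\xi)\|_k$, where $\xi$ ranges over the admissible vectors.
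\end{lemma}

\begin{IEEEproof}
Let $s,t$ be as in Definition~\ref{def:incut}, and let $\omega_e\in\{\frac12,1\}$ be the fraction of $s$-$t$-cuts that $e$ crosses. For each such cut $S$, set $\xi^S_e=x_e/(2\omega_e)$ if $e\in\delta(S)$, and $\xi^S_e=0$ otherwise. Each $\xi^S$ is admissible, and $x$ is twice their average. The claim follows from Minkowski's inequality.
\end{IEEEproof}

To control all cuts at once, we add virtual shortcuts that lower the effective resistances while changing the cuts little. This idea is due to Anari and Oveis Gharan~\cite{AO}. We then use the trace method, as in~\cite{DMVZ}.

\begin{lemma}
\label{le:all}
Suppose that the network has the $k$-wise independence-in-cut property, that $k\le\ell$ is even, and that $\eta\ln n\le1$. Then
\[
\Delta=\max_{\emptyset\ne S\subsetneq V}\frac{|X(S)-w(S)|}{w(S)}\qquad\text{satisfies}\qquad\|\Delta\|_k\le6\,n^{1/k}\eta\ln n .
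\]
\end{lemma}

\begin{IEEEproof}
Every partition of $V$ into $r\ge2$ parts is crossed by links of total mean at least $rc/2$. By the fractional form of the Tutte--Nash-Williams tree packing theorem~\cite{Schrijver}, there is a random spanning tree containing each link $e$ with probability at most $2w_e/c$. List its nodes in depth-first order as $v_0,\dots,v_{n-1}$. The tree paths between consecutive nodes use each tree link at most twice. So a set $S$ separates, on average, at most $4w(S)/c$ consecutive pairs.

Let $J=\lceil\log_2n\rceil\le2\ln n$. For each level $0\le a<J$, join $v_{j2^a}$ to $v_{(j+1)2^a}$ by a shortcut whenever both nodes exist. At each level, $S$ separates no more shortcuts than it separates consecutive pairs. Clearing the lowest nonzero binary digit of an index is a move along a shortcut, so any two nodes are joined by a path of at most $2J$ shortcuts. The expected Laplacian $L'$ of the shortcuts therefore satisfies
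\[
\one_S\tp L'\one_S\le4Jw(S)/c,\qquad(b_e\tp g)^2\le2J\,g\tp L'g\quad\text{for all }g\in\mathbb R^V .
\]

Put $\tilde L=B\tp WB+\frac c{4J}L'$, $a_e=(\tilde L^+)^{1/2}b_e$ and $\gamma=8J^2/c$. Then
\[
\one_S\tp\tilde L\one_S\le2w(S),\qquad a_e\tp a_e\le\gamma,\qquad\sum_ew_ea_ea_e\tp\preceq I .
\]
Let $Y(\xi)=\sum_e\xi_ea_ea_e\tp$, and let $\mathcal N(\xi)$ be its operator norm. For $g=\tilde L^{1/2}\one_S$ we have $X(S)-w(S)=g\tp Y(x)g$. Hence $\Delta\le2\mathcal N(x)$.

Let $\xi$ be admissible, and let $\xi'$ have fully independent coordinates with the same marginals. Since $\tr Y(\xi)^k$ is a polynomial of degree $k$,
\[
\Ex\,\mathcal N(\xi)^k\le\Ex\tr Y(\xi)^k=\Ex\tr Y(\xi')^k\le n\,\Ex\,\mathcal N(\xi')^k .
\]
The summands of $Y(\xi')$ are independent, centered and of norm at most $\gamma$. The sum of their expected squares also has norm at most $\gamma$. By the matrix Bernstein inequality~\cite{Tropp}, $\mathcal N(\xi')$ exceeds $\sqrt{2\gamma\tau}+\gamma\tau$ with probability at most $2n\ee^{-\tau}$, for every $\tau>0$.

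Thus $\mathcal N(\xi')$ is stochastically dominated by $\sqrt{2\gamma\zeta}+\gamma\zeta$, where $\zeta-\ln(2n)$ is a standard exponential variable. We have $\|\zeta\|_k\le\ln(2n)+k\le2\ell$ and $\sqrt{\gamma\ell}\le\eta\ln n/\sqrt8\le1$. It follows that $\|\mathcal N(\xi')\|_k\le4\sqrt{\gamma\ell}$. Lemma~\ref{le:avg} now gives $\|\Delta\|_k\le16n^{1/k}\sqrt{\gamma\ell}\le6n^{1/k}\eta\ln n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:main}]
If $k>\ell$, replace $k$ by the largest even integer not exceeding $\ell$. The new value is at least $\ell/2$, so it has $n^{18d/k}\le\ee^{4.5}$, and this factor can be absorbed into $A$. It is therefore enough to prove the theorem for $k\le\ell$ and $\epsilon=12n^{18d/k}\eta$. Put $\theta=n^{14d/k}\eta\le\epsilon/12$. In both cases $\epsilon\le1$, so $\eta\le1$ and $c\ge1$. We shall exclude a list of bad events, each of probability at most $n^{-7d}$. Fix $u\ne v$.

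{\it Upper bound.} Choose a $u$-$v$-cut $S$ with $w(S)=c_{u;v}$. The matrix whose rows all equal $\one_{\delta(S)}\tp/w(S)$ is flat. Lemma~\ref{le:mom} with $i=1$, $p=k$ and $z=\one$, followed by Lemma~\ref{le:avg}, gives $\|X(S)/w(S)-1\|_k\le2\eta$. By Markov's inequality, outside one bad event,
\[
C_{u;v}\le X(S)\le(1+2\theta)c_{u;v}\le(1+\epsilon)c_{u;v}.
\]

{\it The repairs.} The max-flow min-cut theorem for the capacities $w$ provides a fixed vector $z^{(0)}\in[-1,1]^E$ with $B\tp Wz^{(0)}=c_{u;v}(\one_u-\one_v)$. Take $K$ from Lemma~\ref{le:route}, let $D=\diag(x)$, and put $z^{(i)}=(-KD)^iz^{(0)}$. Then
\begin{equation}
\label{eq:step}
B\tp Wz^{(i+1)}=-B\tp Dz^{(i)} .
\end{equation}
Since $W+D=\diag(X)$, every vector $z$ and every set $S$ satisfy
\begin{equation}
\label{eq:weak}
\one_S\tp B\tp(W+D)z\le X(S)\max_e|z_e| .
\end{equation}

{\it Lower bound in case (a).} For $1\le i\le k/2$, let $p$ be the largest even integer with $ip\le k$. Then $ip\ge k/2$. By Lemma~\ref{le:mom}, for each link $e$,
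\[
\Pr\big(|z^{(i)}_e|>\theta^i\big)\le(\eta/\theta)^{ip}\le n^{-7d}.
\]
Exclude these events. Then $z=\sum_{i=0}^{k/2}z^{(i)}$ has $\max_e|z_e|\le1/(1-\theta)$. By \eqref{eq:step}, the net outflows telescope:
\[
B\tp(W+D)z=c_{u;v}(\one_u-\one_v)+B\tp Dz^{(k/2)} .
\]
For every $u$-$v$-cut $S$, inequality \eqref{eq:weak} now gives $X(S)/(1-\theta)\ge c_{u;v}-n^2\theta^{k/2}$. Moreover,
\[
n^2\theta^{k/2}=(n^{4/k}\theta)^{k/2}\le\epsilon/12\le\epsilon\,c_{u;v}/12 .
\]
Therefore $C_{u;v}\ge(1-\epsilon/12)^2c_{u;v}\ge(1-\epsilon)c_{u;v}$.

{\it Lower bound in case (b).} By Lemma~\ref{le:all} and Markov's inequality, outside one bad event common to all pairs,
\[
\Delta\le6\theta\ln n\le\tfrac12\epsilon\ln n\le\tfrac12 .
\]
This proves the assertion about all cuts and shows that $w(S)\le2X(S)$ for all $S$. Each $z^{(1)}_e$ is linear in $x$, so Lemmas~\ref{le:mom} and~\ref{le:avg} give $\|z^{(1)}_e\|_k\le2\eta$. Exclude the bad events $|z^{(1)}_e|>2\theta$. For every $u$-$v$-cut $S$, inequality \eqref{eq:weak} for $z^{(0)}$ and identity \eqref{eq:step} give
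\[
X(S)\ge c_{u;v}-\one_S\tp B\tp Wz^{(1)}\ge c_{u;v}-2\theta\,w(S)\ge c_{u;v}-4\theta\,X(S).
\]
Therefore $C_{u;v}\ge(1-4\theta)c_{u;v}\ge(1-\epsilon)c_{u;v}$.

Over all pairs, we have excluded at most $1+\binom n2\big(1+\frac k2|E|\big)$ events. Since $k/2\le4d\ln n\le2n^d$, this number is at most $n^{5d}$. Their union has probability at most $n^{-2d}$.
\end{IEEEproof}

\section{Chains of Cliques}
\label{sec:chain}

The following networks show that both the square root and a factor $n^{\Omega(1/k)}$ are needed in Theorem~\ref{th:main}.

\begin{definition}
Let $m\ge2$ divide $n$. A {\it chain of cliques} consists of $n/m$ cliques of $m$ nodes, arranged in a row, whose links have capacity $1$. Consecutive cliques are joined by a perfect matching, each link of which has capacity $0$ or $1$ with equal probability. The source $s$ lies in the first clique and the terminal $t$ in the last.
\end{definition}

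A cut that splits a clique has capacity at least $m-1$. Hence $c=c_{s;t}=m/2$.

\begin{theorem}
\label{th:lower}
Let $\ln n\le m\le\sqrt n$ and $k\ge2$. The capacities of the chain of cliques have a $k$-wise independent joint law under which, with probability tending to $1$ as $n\to\infty$,
\[
C_{s;t}\le(1-\epsilon_0)\,c_{s;t},\qquad\text{where }\ \epsilon_0=\min\Big\{\frac12,\ \frac{n^{1/(8k)}}{51}\sqrt{\frac{\ln n}c}\Big\}.
\]
\end{theorem}

\begin{IEEEproof}
It suffices to find $\theta\ge\epsilon_0$ and $k$-wise independent uniform signs $y_1,\dots,y_m$ for which the event $\mathcal B=\{\sum_jy_j\le-\theta m\}$ has probability at least $\frac12n^{-1/4}$. We can then give each matching the capacities $(1+y_j)/2$, using an independent copy of the signs. There are at least $\sqrt n-1$ matchings. With probability tending to $1$, the event $\mathcal B$ occurs for one of them, and that matching has capacity at most $(1-\theta)c$.

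Suppose first that $k>(\ln n)/12$. Take independent signs and $\theta=\frac16\sqrt{\ln n/c}\ge\epsilon_0$. The reverse Chernoff bound of~\cite{KY} states that $\Pr(\mathcal B)\ge\exp(-9\theta^2c)$ if $\theta\le\frac12$ and $\theta^2c\ge3$. For large $n$, this gives $\Pr(\mathcal B)\ge n^{-1/4}$.

Now suppose that $k\le(\ln n)/12$. Put $\beta_0=\sqrt{k/m}$ and $\theta=\min\{\frac12,n^{1/(4k)}\beta_0/18\}$. Then $\theta\ge\beta_0$. Also $\theta\ge\epsilon_0$, because $kn^{1/(4k)}\ge(\ln n)/4$. We use the standard linear programming duality for bounded independence (see~\cite{BGP}). It says that the largest possible value of $\Pr(\mathcal B)$ is the minimum of $\Ex Q$, under independent uniform signs, over multilinear polynomials $Q$ of degree at most $k$ with $Q\ge\one_{\mathcal B}$ on $\{-1,1\}^m$.

For such a $Q$, let $\varphi(\beta)$ be its mean under independent signs of mean $\beta$. This is a polynomial of degree at most $k$ in $\beta$. Chebyshev's inequality gives
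\[
\varphi(-2\theta)\ge1-\frac1{m\theta^2}\ge\frac12 .
\]
Hypercontractivity gives $\|Q\|_2\le\ee^k\|Q\|_1=\ee^k\Ex Q$~\cite[Ch.~9]{OD}. So, for $|\beta|\le\beta_0$, Cauchy--Schwarz yields
\[
|\varphi(\beta)|\le(1+\beta^2)^{m/2}\|Q\|_2\le\ee^{3k/2}\,\Ex Q .
\]
By the extremal property of Chebyshev polynomials, a polynomial of degree at most $k$ that is bounded by $1$ on $[-\beta_0,\beta_0]$ is bounded by $(2|\beta|/\beta_0)^k$ outside that interval. Consequently,
\[
\tfrac12\le(4\ee^{3/2}\theta/\beta_0)^k\,\Ex Q\le(18\theta/\beta_0)^k\,\Ex Q\le n^{1/4}\,\Ex Q ,
\]
as required.
\end{IEEEproof}

When $c/\ln n\to\infty$, Theorem~\ref{th:lower} shows that an error of $O(\sqrt{\ln n/c})$ can be guaranteed on these networks only if $n^{1/k}=O(1)$, that is, only if $k=\Omega(\ln n)$.

\section{Small-World Networks}
\label{sec:swn}

Place $n$ nodes on a ring, and let $r$ be even with $2\le r\le n/2-1$. The {\it lattice pairs} are those at ring distance at most $r/2$. Suppose that each lattice pair is joined by a unit link with probability $p_1$, and each other pair with probability $p_2$. The mean degree is
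\[
\mu=rp_1+(n-1-r)p_2 ,
\]
which we assume to be positive. This covers both small-world models analyzed in~\cite{CB}. The model with shortcuts has $p_1=1$ and $p_2=p$. The model with rewiring has $p_1=1-p$ and $p_2=pr/(n-1-r)$, so that $\mu=r$.

\begin{cor}
Let $d\ge1$, let $k\ge4$ be even, and put $\epsilon=An^{18d/k}\sqrt{d\ln n/\mu}$. If condition (a) or (b) of Theorem~\ref{th:main} holds, then with probability at least $1-n^{-2d}$ we have $(1-\epsilon)\mu\le C_{s;T}\le(1+\epsilon)\mu$ for every source and every set of terminals.
\end{cor}

\begin{IEEEproof}
The lattice is connected. So is its complement, which has degree at least $n/2$. Both are vertex-transitive, and the edge connectivity of a connected vertex-transitive graph equals its degree~\cite{Mader}. Hence $w(S)\ge\mu$ for every cut, with equality for single nodes. Thus $c=c_{\min}=\mu$, and Theorem~\ref{th:main} applies.
\end{IEEEproof}

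In particular, the capacity is $(1+o(1))\mu$ with high probability whenever $\mu/\ln n\to\infty$ and the links are $k$-wise independent with $k\ge\ln n$.

\begin{remark}
We make no claim about the dual radio networks of~\cite{CB}, because in general they lack even $4$-wise independence-in-cut. Suppose that all nodes have a single radio of range $r_S$, and take a cycle of four links crossing a cut. The cycle is present whenever three of its nodes lie within distance $r_S/2$ of the fourth. Its probability is thus at least $(\pi r_S^2/4)^3$, which exceeds $(\pi r_S^2)^4$ for small $r_S$.
\end{remark}

\section{Conclusions}
\label{sec:conc}

In an undirected network with capacities in $[0,1]$ and expected cuts at least a large multiple of $\ln n$, logarithmic independence gives the same worst-case accuracy for maximum flows as full independence, up to a constant factor. No smaller order of independence does so. Once the expected cuts exceed a large multiple of $\ln^3n$, it is enough to have this independence inside each source-terminal cut.

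We have not determined whether the in-cut hypothesis suffices for $c$ between $\ln n$ and $\ln^3n$, or whether the extra factor $\ln n$ in our bound for individual cuts is necessary. We have also not optimized the constant $A$ or the constant in the exponent of $n^{O(1/k)}$.

\end{document}
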